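# Replication-proof Adversarial Bandits with Bayesian Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit mechanism is replication-proof if no agent gains by registering copies of his arms. Existing mechanisms assume stationary rewards. We study arbitrary rewards in $[0,1]$ that are fixed before play. Agents are risk-neutral, have priors that are exchangeable over their own arms, and must register each arm at least once. For $n\ge2$ agents and a known bound $L$ on the number of original arms per agent, we give an exactly replication-proof mechanism with regret $\sqrt{nLT}\,\mathrm{polylog}(T)$ over $T$ rounds. Up to the polylogarithmic factor, this is optimal even without incentives. A second agent is necessary. With one agent, every replication-proof mechanism has worst-case regret at least $T/2$, even if replication-proofness is required only under arbitrarily small drift. For any number of agents, the same lower bound holds for hierarchical mechanisms, and for mechanisms that also rule out all gains from withholding arms.

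## 1 Introduction

Platforms use multi-armed bandit algorithms to divide traffic among items whose owners share in the revenue. Every new item receives some exploration, so an owner may profit from uploading the same item many times.

Shin, Lee and Ok (2022) formalized this problem for agents who know the quality of their arms. Their solution, H-UCB, is hierarchical: it selects an agent first and one of his arms second. Shin, Esmaeili and Hajiaghayi (2023) introduced *Bayesian* agents, who know only the distribution from which their arms are drawn. For such an agent, replication amounts to copying randomly chosen arms. They showed that H-UCB then fails, and built a hierarchical explore-then-commit mechanism from a single-agent one. Its stated regret is $O(nL^3\sqrt{T\ln T}/\Delta^3)$ for discrete priors with a known gap $\Delta$.

Both papers assume that the reward distribution of an arm never changes. The videos and advertisements that motivate them, however, gain and lose popularity. Without incentives, adversarial bandit algorithms handle such changes and still have square-root regret (Auer et al., 2002).

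We determine when this guarantee is compatible with replication-proofness for Bayesian agents. The single-agent problem, which was the building block in the stationary case, becomes impossible. With two or more agents, the minimax rate is attainable up to logarithms. To our knowledge, no replication-proof mechanism with sublinear regret was previously known for non-stationary rewards.

**Outline of the paper.** Section 2 gives the model and Section 3 the impossibility result. Section 4 presents the learning algorithm and a first mechanism. Section 5 obtains the optimal dependence on $L$. Related work and the longer proofs are in the appendices.

### 1.1 Contributions and techniques

Our negative result (Theorem 1) rests on two observations. Registering very many copies of one arm hides the other arms. Also, under bandit feedback, payoffs are affine in the mean rewards of each round. Together these force a single-agent or hierarchical mechanism to give up learning.

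The following informal example shows the main obstacle to a positive result.

**Example.** An arm falls behind by $\Theta(T)$ and later catches up. An algorithm with regret $\sqrt T$ can sample it only about $\sqrt T$ times while it is losing, so its estimated total is off by about $T^{3/4}$. Two copies give the owner two draws of this error. If the arm then runs level with a rival's arm, the better draw can win a constant fraction of all rounds. A fixed score penalty of order $\sqrt T$ does not offset this gain.

> *Can a mechanism remove every benefit of replication, including the benefit of noise, while keeping square-root adversarial regret?*

For $n\ge2$ agents with exchangeable priors who register all their arms, the answer is yes. The construction has three parts.

1. **Concave payoffs.** Under exponential weights, an agent's payoff is close to the money he would spend in a prediction market. That quantity is concave in the weights of his arms, so Jensen's inequality handles the reweighting caused by random copies.
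2. **Levels.** Each agent has a level, and a higher level means less optimism about his arms. One level outweighs both the noise and its feedback through the rivals' sampling rates. Charging one level per registered arm gives regret $O(L^3\sqrt{nT}\log^3T)$ (Corollary 3).
3. **Replication by the mechanism.** The mechanism makes its own random copies, in bundles of widely varying sizes. These mask the agent's copies, and polylogarithmically many levels then suffice. The regret becomes $O(\sqrt{nLT}\log^{78}T)$ (Theorem 5).

We have not optimized the logarithmic factors. For small $L$, the first bound is the better one.

## 2 Model

There are $n$ agents and $T\ge2$ rounds. Agent $i$ owns $l_i\ge1$ original arms. Each original arm $a$ has rewards $x_{a,1},\dots,x_{a,T}\in[0,1]$. The table $x$ is fixed before the first round.

**Bayesian agents.** Each agent has a prior over the whole table. We assume it is *exchangeable*: permuting that agent's own arms leaves it unchanged. This covers stationary arms drawn independently from a common prior. It also allows arbitrary dependence across time and across agents.

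**Agent's strategy.** An agent registers a finite list in which each original arm $a$ appears $r_a\ge1$ times. The list is *truthful* if every $r_a=1$. Pulling any copy of $a$ in round $t$ yields $x_{a,t}$. Only one entry is pulled per round, so it does not matter whether copies of a stochastic arm share their noise.

**Mechanism and payoffs.** The mechanism sees the length of each agent's list. In every round it pulls one entry and observes its reward. The owner receives a fixed share of that reward, which we normalize to one. Agents maximize their expected total payoff.

**Definition 1 (Replication-proof).** A mechanism is replication-proof if a truthful list maximizes each agent's expected payoff, for every exchangeable prior and all lists of the other agents.

**Definition 2 (Regret).** The regret on a table $x$ is $\max_a\sum_tx_{a,t}$ minus the mechanism's expected total reward, when all agents are truthful.

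By exchangeability, an agent's expected payoff is unchanged if his multiplicities $(r_a)$ are permuted uniformly at random. It therefore suffices to compare a truthful list with a randomly permuted one on each fixed table. This is the random-permutation idea of Shin et al. (2023).

The *uniform mechanism* pulls a uniformly random entry of a uniformly random agent. It is replication-proof, because all lists give the same expected payoff.

## 3 Failure of Single-agent and Hierarchical Mechanisms

Call a mechanism *hierarchical* if it selects the agent in each round by a rule that sees only the previously selected agents and their rewards. H-UCB is hierarchical. So is the mechanism of Shin et al. (2023) once its parameters are fixed.

The *drift* of a mean sequence $y\in[0,1]^T$ is $\sum_t|y_{t+1}-y_t|$. In a *$v$-drift instance*, agent 1 has one or two Bernoulli arms. Their mean sequences are drawn independently and uniformly from $\{y,z\}$, where $y$ and $z$ have drift at most $v$ and may be equal. Every other agent registers one arm that always pays zero.

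**Theorem 1.** *Let $v>0$, and suppose a truthful list is optimal for agent 1 in every $v$-drift instance. Suppose also that one of the following holds:*

1. *$n=1$;*
2. *the mechanism is hierarchical;*
3. *in these instances, agent 1 cannot gain by registering just one of two arms.*

*Then the regret is at least $T/2$ on a table where one arm of agent 1 always pays $1$ and all other arms pay $0$.*

The proof is in Appendix B.

**Discussion.** The theorem concerns exact optimality, and the gain from deviating may be very small. Case 3 shows that our positive results need the requirement $r_a\ge1$. Case 1 uses the obligation to pull an entry in every round, since a principal who may leave rounds empty can simulate a rival.

## 4 Warm-up: One Level per Registered Arm

Both of our mechanisms use the same learning algorithm, with integer parameters $J\ge2$ and $m\ge1$. Each agent is assigned a *level* $j\in\{0,\dots,J\}$ and between $1$ and $m$ *slots*. Each slot points to one of his entries. Put $K=nm$ and

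$$
\kappa=\lceil20\ln T\rceil,\quad \beta=\frac1{2J},\quad \varepsilon=\frac{\beta^2}{256},\quad \Lambda=\frac{\varepsilon}{8\kappa T},\quad \theta=\frac{\Lambda}{16J},
$$

$$
R=12\sqrt{\frac{K\kappa}{\varepsilon\theta}},\quad w=\frac R{18K},\quad c_j=e^{-\beta j},\quad \lambda_j=2\theta(J-j).
$$

Thus $R$ is between $10^5$ and $2\cdot10^5$ times $J^{5/2}\kappa\sqrt{KT}$. If $R>T$, we use the uniform mechanism, for which our regret bounds are trivial. Assume from now on that $R\le T$.

The algorithm mixes exponential weights at temperatures $\tau\in\{R,2R,4R,\dots,G,\infty\}$, where $T\le G<2T$. The mixing weights are $\alpha_\tau=R/(2\tau)$ for finite $\tau$ and $\alpha_\infty=R/(2G)$. They sum to one.

**Algorithm 1 (Exponential weights with levels).** An agent of level $j$ has weight $c_j$, divided equally among his slots. Let $\omega_s$ be the weight of slot $s$. All scores $S_s$ start at zero. In each round:

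1. Let $V$ be the largest score and $g_s=V-S_s$. Let $h_s$ be the gap between $S_s$ and the largest score of the same agent. Set
$$\rho_s=\frac{w}{\min\{\max\{g_s,R\},G\}}.$$
2. Let $p^\tau_s\propto\omega_se^{S_s/\tau}$ and $p=\sum_\tau\alpha_\tau p^\tau$. Pull a slot drawn from $p$.
3. *Record* the pulled slot $s$ with probability $\rho_s/p_s$. Set $\hat x_s=x_s/\rho_s$ for a recorded slot with reward $x_s$, and $\hat x_s=0$ for all other slots.
4. Add $\hat x_s+\lambda_jg_s+\Lambda h_s$ to every score $S_s$, where $j$ is the level of its owner.

Appendix C checks that $\rho_s\le p_s$. The bonus $\lambda_jg_s$ grows with the variance of the estimate, so one level dominates the noise. The bonus $\Lambda h_s$ controls feedback. When an agent's best slot leads, it increases his rivals' optimism, and this term increases the optimism of his own slots by more.

Fix the table, an agent, and his rivals' levels and slots. Let $N=(N_a)$ count his slots by original arm, and put $\pi_a=N_a/\sum_bN_b$. Write $U(j,N)$ for his expected payoff at level $j$.

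**Theorem 2.** *Let $n\ge2$ and $R\le T$.*

*(a) The expected reward of Algorithm 1 is at least the total reward of any slot minus $R\kappa^2$.*

*(b) Let $j'>j$, let $N$ be fixed, and let $N'$ be random with proportions $\pi'$. If $\mathbb E\pi'_a\le e^{\beta(j'-j)/12}\pi_a$ for every $a$, then*

$$
\mathbb E\,U(j',N')\le U(j,N)-\frac1T\sum_a\pi_a\sum_tx_{a,t}.
$$

**Corollary 3.** *For $n\ge2$ and any given $L$, there is a replication-proof mechanism whose regret is $O(L^3\sqrt{nT}\log^3T)$ whenever all $l_i\le L$.*

*Proof.* Take $J=L+1$ and $m=L$. A list of length $k\le L$ gets level $k$ and one slot per entry. A longer list gets level $J$ and one slot, which points to a uniformly random entry.

Suppose the agent has $l\le L$ originals. Replication raises his level, and after a random permutation $\mathbb E\pi'_a=1/l=\pi_a$. So Theorem 2(b) applies. If $l>L$, all lists give the same expected payoff. Theorem 2(a) gives the regret bound. ∎

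## 5 Replication-proof Mechanism with Near-optimal Regret

Corollary 3 loses a power of $L$ because it uses $L$ levels. With fewer levels, one extra copy will usually leave the level unchanged. We arrange that it will usually leave the slot counts unchanged too, under a suitable coupling.

Round $L$ up to a power of two that is at least $2$. We assume that $T$ exceeds a sufficiently large absolute constant, and otherwise use the uniform mechanism. Set

$$
\Theta=L\kappa^{10},\qquad m=(1+\kappa^{-2})\Theta,\qquad D=\kappa^{27},\qquad J=4\kappa D.
$$

We need a distribution and a grid.

- The distribution $\nu$ is a mixture. For each $q=1,\dots,\log_2L$, with probability $\kappa^{-4}2^{-q}$ it is uniform on $\{1,\dots,2^q\}$. With the remaining probability it equals $1$. Its mean is at most $1+\kappa^{-3}$. We write $\nu^u$ for its $u$-fold convolution.
- For each integer $p\ge0$ with $2^p<L$, let $H_p$ be the largest power of two not exceeding $\max\{1,2^p/\kappa^6\}$. The grid $\mathcal T$ is the union over $p$ of the positive multiples of $H_p$ up to $2^{p+2}$. It contains $1$ and has $O(\kappa^7)$ points.

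**Algorithm 2 (Scattering).** Process each agent independently. If his list has length $k>L$, give him level $J$ and one uniformly random slot. Otherwise:

1. Draw independent $\xi_u$ uniformly from $[L/u,2L/u]$ for $u\in\mathcal T$, and add $\Theta$ to $\xi_1$.
2. For each $u\in\mathcal T$, create $\mathrm{Poisson}(\xi_u)$ *bundles* of type $u$, with independent sizes drawn from $\nu^u$. If the total size is not in $[1,m]$, return to step 1.
3. Assign each bundle to an independent uniformly random entry. That entry receives as many slots as the size of the bundle.
4. Draw $Z$ with density $\frac12e^{-|z|}$. The level is $\lfloor D(2\kappa+\ln k+Z)\rfloor$, clipped to $[1,J-1]$.

Then run Algorithm 1.

Consider an agent with $l\le L$ originals. Let $P$ be the law of his count vector $N$ when he is truthful. Let $P'$ be its law when he uses randomly permuted multiplicities with sum $k$, where $l<k\le L$. Call $N$ *balanced* if $\pi_a\ge e^{-3/\kappa^2}/l$ for every $a$.

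**Lemma 4.** *The following hold.*

*(a) Under $P$, the vector $N$ is balanced with probability at least $1-e^{-\kappa}$.*

*(b) For every convex function $\varphi$ on the simplex, $\mathbb E_P\varphi(\pi)\le\mathbb E_{P'}\varphi(\pi)$.*

*(c) The total variation distance between $P$ and $P'$ is $O(\kappa^{26}(k-l)/l)$.*

**Theorem 5.** *For $n\ge2$ and any given $L$, Algorithm 2 is replication-proof. Whatever lists are registered, its expected reward is at least*

$$
\sum_tx_{a,t}-O\big(\sqrt{nLT}\log^{78}T\big)
$$

*for every arm $a$ in a list of length at most $L$. In particular, its regret is $O(\sqrt{nLT}\log^{78}T)$ whenever all $l_i\le L$.*

*Proof sketch.* Remove the mass common to $P$ and $P'$. By Lemma 4(b), the remaining parts admit a martingale coupling. By Theorem 2(b), changing the counts on those parts is worth at most one level. Lemma 4(c) bounds their mass, and the increase in level from step 4 outweighs this gain. Appendix E gives the details.

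With $nL$ arms, every algorithm has worst-case regret $\Omega(\min\{T,\sqrt{nLT}\})$ (Auer et al., 2002). So Theorem 5 is optimal in $n$, $L$ and $T$ up to the logarithmic factor.

Below, $\tilde O$ hides powers of $\log T$.

**Corollary 6.** *Let $n\ge2$, and suppose all $l_i\le L$ for a known $L$.*

*(a) One mechanism is replication-proof and has regret $\tilde O(\sqrt{nLT})$ at every horizon $T$ simultaneously.*

*(b) Suppose the rewards have means $y_{a,t}$ with $\sum_t\max_a|y_{a,t+1}-y_{a,t}|\le v$ for a known $v\in(0,T]$. Then a replication-proof mechanism has expected reward at least*

$$
\sum_t\max_ay_{a,t}-\tilde O\big((nLv)^{1/3}T^{2/3}+\sqrt{nLT}\big).
$$

**Discussion.** Exchangeability passes to subsets of an agent's arms. So if withholding is allowed, deleting the duplicates from a list still never hurts the agent. The reward guarantee then covers only the registered arms.

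## 6 Conclusion

For Bayesian agents with exchangeable priors who register all their arms, replication-proof adversarial learning is possible exactly when there are at least two agents. Given a bound on the number of arms per agent, it costs only a polylogarithmic factor in regret. Reducing that factor is open. So is the best regret when replication must be exactly unprofitable and withholding only approximately so.

## A Related Works

The closest papers are Shin et al. (2022, 2023), discussed in the introduction. Hays et al. (2026) obtain approximate clone-proofness for model leaderboards.

A separate line of work studies bandit allocations that are monotone in bids. For adversarial rewards, Babaioff et al. (2014) obtained regret of order $T^{2/3}$, and Hu and Simchi-Levi (2026) obtained square-root regret. The latter paper also has to control feedback through importance weights. There a deviation changes one bid, whereas here it changes the set of arms.

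Several of our tools have known origins:

- The averaging step in Theorem 1 is in the spirit of Cover (1965) and of regret to the average (Even-Dar et al., 2008).
- Bonuses proportional to variance appear in EXP3.P (Auer et al., 2002).
- The functional in Lemma 7 is a trader's spending in Hanson's (2003) market maker. Chen and Vaughan (2010) develop its connection with exponential weights.
- Lemma 9 uses a Ritt-type smoothness estimate; see Dungey (2011).
- Lemma 10 follows the approach of Roos (2010) and Han and Niles-Weed (2024).
- The restarts in Corollary 6(b) are those of Besbes et al. (2014).

## B Proof of Theorem 1

Let $u(y_1,\dots,y_k)$ be agent 1's expected payoff when his entries have these mean sequences. We first show that for all $y,z$ of drift at most $v$,

$$
u(y,y)=u(y),\qquad u(y,z)+u(z,y)\ge u(y)+u(z).\tag{B.1}
$$

With two arms, the truthful payoff is $\frac14[u(y,y)+u(z,z)+u(y,z)+u(z,y)]$. Given the first identity, it suffices to show that this payoff is at least $\frac12[u(y)+u(z)]$.

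In cases 1 and 2, we have $u(y,\dots,y)=u(y)$, because the choice of entry does not affect the agent's reward stream. Let the agent register $k-1$ copies of his first arm and put his second arm at a uniformly random position. Couple this run with the run on $k$ copies of the first arm. The runs agree unless the latter pulls that position, which has probability at most $T/k$. So the deviation earns at least $\frac12[u(y)+u(z)]-T^2/k$. Letting $k\to\infty$ gives (B.1).

In case 3, first take $y=z$. With one arm, replication gives $u(y,y)\le u(y)$. With two arms, withholding gives the reverse inequality. For general $y,z$, withholding earns exactly $\frac12[u(y)+u(z)]$. So (B.1) holds again.

For $d\in[-\frac12,\frac12]^T$, put $y=\frac12+d$ and $z=\frac12-d$, and define

$$
f(d)=u(y,z)+u(z,y)-u(y)-u(z).
$$

The probability of a history contains one reward factor for each round $t$, and that factor is affine in $d_t$. So $f$ is affine in each coordinate.

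By (B.1), $f(0)=0$ and $f\ge0$ on the cube $[-b,b]^T$, where $b=\min\{1/2,v/(2T)\}$. But $f(0)$ is the average of $f$ over the vertices of this cube. Hence $f$ vanishes at every vertex, and therefore everywhere.

Taking $d\equiv\frac12$ gives $u(\mathbf 1,\mathbf 0)+u(\mathbf 0,\mathbf 1)=u(\mathbf 1)\le T$. On these two tables, agent 1's payoff is the whole reward. So one of them has regret at least $T/2$. ∎

## C Proof of Theorem 2

### C.1 Basic estimates and regret

Since $R\le T$, we have $K\le T$, $R\ge160Jn$ and $1+\ln(2K)\le\kappa$. There are at most $\kappa$ finite temperatures. The definitions also give

$$
\frac{\kappa}{\theta w}=\frac{\varepsilon R}8,\qquad \frac Tw\le\frac{\varepsilon R}{100\kappa},\qquad \lambda_j+\theta\le\frac\Lambda4.
$$

**The algorithm is well defined.** Each slot holds at least a fraction $e^{-1/2}/K$ of the total weight. If $g_s\le G$, take the least temperature $\tau\ge\max\{g_s,R\}$. Then

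$$
p_s\ge\alpha_\tau p_s^\tau\ge\frac{R}{4e^{3/2}K\max\{g_s,R\}}\ge\rho_s.
$$

If $g_s>G$, then $p_s\ge\alpha_\infty p_s^\infty\ge\rho_s$.

**Increments.** We have $\hat x_s\le2T/w$. The total bonus of slot $s$ in a round is at most $2\Lambda g_s\le g_s$. So $V$ grows by at most $2T/w$ per round, and every bonus is at most $2T/w$. The score increment $y_s$ therefore satisfies $0\le y_s\le4T/w\le R$.

Fix a finite $\tau$, and let $\bar\omega$ denote the normalized weights. Nonnegativity of relative entropy gives

$$
\sum_sp^\tau_sS_s\ge\tau\ln\sum_s\bar\omega_se^{S_s/\tau}\ge V-\tau\ln(2K).\tag{C.1}
$$

Thus $\sum_sp_s^\tau(R+g_s)\le\kappa\tau$. Let $\mathbb E_t$ denote expectation given the history before round $t$. Since $1/\rho_s\le(R+g_s)/w$,

$$
\mathbb E_t\sum_sp_s^\tau y_s^2\le\frac{2\kappa\tau}w+2\cdot\frac{2T}w\cdot2\Lambda\kappa\tau\le\frac{3\kappa\tau}w.
$$

For a set $\mathcal A$ of slots, define

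$$
\sigma_t=\tau\ln\Big(1+\sum_{s\in\mathcal A}p_s^\tau(e^{y_s/\tau}-1)\Big).
$$

Jensen's inequality and the bound $e^z\le1+z+z^2$ for $z\le1$ give

$$
\sum_{\mathcal A}p_s^\tau y_s\le\sigma_t\le\sum_{\mathcal A}p_s^\tau(y_s+y_s^2/\tau)\le2\sum_{\mathcal A}p_s^\tau y_s.
$$

Also $0\le\sigma_t\le\max_sy_s\le4T/w$. It follows that

$$
0\le\mathbb E_t\sigma_t-\sum_{\mathcal A}p_s^\tau x_{s,t}\le2\Lambda\kappa\tau+\frac{3\kappa}w\le\frac{\varepsilon\tau}{2T},
\qquad \mathbb E_t\sigma_t^2\le\frac{12\kappa\tau}w.\tag{C.2}
$$

**Proof of part (a).** Take $\mathcal A$ to be all slots. The sum of the $\sigma_t$ telescopes, and by (C.1) it is at least the final value of $V-\tau\ln(2K)$. The estimates are unbiased and the bonuses are nonnegative, so the final $\mathbb EV$ is at least the total reward of any slot. By (C.2), the expected reward of $p^\tau$ falls short of that total by at most $\kappa\tau$. The overall shortfall is at most $\sum_{\tau<\infty}\alpha_\tau\kappa\tau+\alpha_\infty T\le R\kappa^2$. ∎

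### C.2 A concave proxy for the payoff

For positive nondecreasing sequences $A,B$ indexed by $0,\dots,T$, define

$$
\Phi(A,B)=\sum_{t=1}^T\ln\frac{A(t)+B(t-1)}{A(t-1)+B(t-1)}.
$$

This is nonnegative, and it is unchanged when both sequences are multiplied by the same constant.

**Lemma 7.** *Write $\Phi=\Phi(A,B)$ and $c=A(0)$.*

*(a) $\Phi$ is nonincreasing in $B$, and $A(t)+B(t)\le e^\Phi(c+B(t))$ for all $t$.*

*(b) $\Phi+\ln(c+B(0))$ does not depend on $c$. It is concave and nondecreasing in $(A(1),\dots,A(T))$.*

*(c) For every positive nondecreasing sequence $\phi$, we have $\Phi(\phi A,\phi B)\ge\Phi$.*

*(d) Suppose $c\le2B(0)$, $0<q_0\le q\le1$ and $1-3q+2q_0\ge0$. Then*

$$
\Phi\big(q_0c+q(A-c),B\big)\le\Phi-\tfrac13(1-3q+2q_0)(1-e^{-\Phi}).
$$

*Proof.* Part (c) and the monotonicity in (a) hold term by term. For the rest of (a), replace $B$ by $B(t)$ in the first $t$ terms and telescope.

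The expression in (b) equals

$$
\ln(A(T)+B(T))-\sum_{t=1}^T\ln\Big(1+\frac{B(t)-B(t-1)}{A(t)+B(t-1)}\Big).
$$

Each subtracted term is convex and nonincreasing in $A(t)$.

For (d), put $b(u)=B(t-1)$ for $u\in(A(t-1),A(t)]$, and let $f(u)=\int_c^u dz/(z+b(z))$. Then $\Phi=f(A(T))$. The difference between the two values of the functional is the integral over $[c,A(T)]$ of

$$
\frac1{u+b}-\frac q{q_0c+q(u-c)+b}
=\frac{(1-q)b-(q-q_0)c}{(u+b)(q_0c+q(u-c)+b)}
\ge\frac{(1-3q+2q_0)\,b}{(u+b)^2}.
$$

Since $b$ is nondecreasing, $e^{f(u)}\ge(u+b)/(c+b)$. Hence $b/(u+b)\ge e^{-f(u)}/3$. Integrating against $df=du/(u+b)$ proves (d). ∎

### C.3 Coupling the two runs

Call the agent under consideration $i$. The first run uses $(j,N)$. The second uses $(j',N')$, and its quantities are primed. By hypothesis, every original present in $N'$ is almost surely present in $N$. An argument $t$ denotes a value after $t$ rounds.

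Scores depend only on which slots are recorded. In each round, slot $s$ is recorded with probability $\rho_s\le1/K$, and at most one slot is recorded. We can therefore generate both score processes as follows. Give each agent $m$ of the $K$ equal subintervals of $[0,1]$, and place his slots in distinct subintervals. Each rival slot has the same subinterval in both runs. Draw one uniform point per round, independently of $N'$. Record $s$ if the point lies in the initial segment of length $\rho_s$ of its subinterval.

For a rival slot, direct calculation gives

$$
\mathbb E_t(\hat x_s-\hat x'_s)^2=x_{s,t}^2\,|1/\rho_s-1/\rho'_s|\le|g_s-g'_s|/w.\tag{C.3}
$$

Let $U^\tau=\sum_t\sum_{s\text{ of }i}p^\tau_sx_{s,t}$, so that $U(j,N)=\sum_\tau\alpha_\tau\mathbb EU^\tau$. For a finite $\tau$, let $A(t)$ be the sum of $\omega_se^{S_s(t)/\tau}$ over the slots of $i$, and let $B(t)$ be the same sum over rival slots. Then $\tau\Phi(A,B)=\sum_t\sigma_t$ when $\mathcal A$ consists of the slots of $i$.

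For martingale differences with $|Z_t|\le1/(\theta w)$, the exponential supermartingale bound gives

$$
\Pr\Big[\,\Big|\sum Z_t\Big|>\theta w\sum\mathbb E_tZ_t^2+\frac\kappa{\theta w}\Big]\le2e^{-\kappa}
$$

on any fixed time interval. Note that $4T/w\le1/(\theta w)$. Put $\delta=\varepsilon R/4$. Applying this bound with (C.2), (C.3) and a union bound, we obtain an event $\mathcal E$ of probability at least $1-T^{-16}$ on which the following hold.

- **(E1)** For each slot of $i$ in either run and all $t_0<t$,
$$\Big|\sum_{u=t_0+1}^t(\hat x_{s,u}-x_{s,u})\Big|\le\delta+\theta\sum_{u=t_0}^{t-1}g_s(u).$$
- **(E2)** For each rival slot and all $t$,
$$\Big|\sum_{u=1}^t(\hat x_{s,u}-\hat x'_{s,u})\Big|\le\delta+\theta\sum_{u<t}|g_s(u)-g'_s(u)|.$$
- **(E3)** In either run and for every finite $\tau$, we have $|\Phi(A,B)-U^\tau/\tau|\le\varepsilon$.

**Lemma 8.** *On $\mathcal E$, there is a nondecreasing sequence $\gamma$ with $\gamma(0)=0$ such that, for all $t$:*

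- *$S'_s(t)+\gamma(t)\ge S_s(t)-\varepsilon R$ for every rival slot $s$;*
- *$S'_{s'}(t)+\gamma(t)\le S_s(t)+\varepsilon R$ whenever $s$ and $s'$ are slots of $i$, in the first and second run, with the same original.*

*Proof.* Let $d_M$ be agent $i$'s largest score in the first run minus that in the second. Let $d_V=V-V'$, and let $z$ be the maximum of $|S_s-S'_s|$ over rival slots. Define

$$
\gamma(t)=\frac\Lambda2\sum_{u<t}|d_M(u)|.
$$

For a rival slot, $|g_s-g'_s|\le|d_M|+2z$ and $|h_s-h'_s|\le2z$. By (E2),

$$
z(t)\le\delta+\gamma(t)/2+3\Lambda T\max_{u\le t}z(u).
$$

Since $3\Lambda T\le1/2$ and $\gamma$ is nondecreasing, $z(t)\le2\delta+\gamma(t)$. This proves the first claim.

For the second, we show by induction on $t$ that $d(t):=S_s(t)-S'_{s'}(t)\ge\gamma(t)-4\delta$ for all pairs. This holds at $t=0$. Suppose it holds before time $t$. Every $s'$ has a partner $s$, so $d_M(u)\ge-4\delta$ for $u<t$. Consequently,

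$$
d_M(u)\ge|d_M(u)|-8\delta,\qquad d_V(u)\ge\min\{d_M(u),-z(u)\}\ge-\gamma(t)-4\delta.
$$

Put $\mu=\lambda_{j'}+\theta$. Since $j'>j$, we have $\mu\le\lambda_j-\theta$. By (E1), for every $t_0<t$,

$$
d(t)\ge d(t_0)-2\delta+\sum_{u=t_0}^{t-1}\big[\mu d_V(u)+\Lambda d_M(u)-(\mu+\Lambda)d(u)\big].
$$

Let $t_0$ be the last time before $t$ at which $d(t_0)\ge2\gamma(t)$, or $0$ if there is none. In the first case, $(1-\mu-\Lambda)d(t_0)\ge2(1-\mu-\Lambda)\gamma(t)$. In the second case, $d(0)=0$ and $\Lambda\sum_{u<t}|d_M(u)|=2\gamma(t)$. All remaining values $d(u)$ in the sum are below $2\gamma(t)$. Using $\mu\le\Lambda/4$, both cases give

$$
\begin{aligned}
d(t)&\ge2\gamma(t)-2\delta-T\big[2(\mu+\Lambda)\gamma(t)+\mu(\gamma(t)+4\delta)+8\Lambda\delta\big]\\
&\ge2\gamma(t)-2\delta-3\Lambda T(\gamma(t)+4\delta)\ \ge\ \gamma(t)-4\delta.\qquad∎
\end{aligned}
$$

### C.4 Proof of part (b)

Put $\eta=\beta(j'-j)\in[\beta,\frac12]$, $c=c_j$ and $c'=e^{-\eta}c$. Since there is a rival, $B(t)\ge e^{-1/2}\ge c/2$. Differentiating in $\eta$ then gives

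$$
\frac{c'}{c'+B(t)}\le e^{-\eta/3}\frac c{c+B(t)}.\tag{C.4}
$$

Fix a finite $\tau$. For each original $a$ present in $N$, let $W_a(t)\ge1$ be the average of $e^{S_s(t)/\tau}$ over its slots in the first run. Then $A=c\sum_a\pi_aW_a$. Define $\tilde A=c'\sum_a\pi'_aW_a$ and $\phi=e^{\gamma/\tau}$. On $\mathcal E$, Lemma 8 gives

$$
\phi e^{S'_{s'}/\tau}\le e^\varepsilon W_a\ \text{ for each slot $s'$ of $a$},\qquad c'\le\phi A'\le e^\varepsilon\tilde A,\qquad \phi B'\ge e^{-\varepsilon}B.\tag{C.5}
$$

Condition on the first run, which does not change the law of $N'$. We claim that

$$
\mathbb E[U'^\tau\mathbf 1_{\mathcal E}\mid\text{first run}]\le U^\tau.\tag{C.6}
$$

This is trivial if the first run violates (E3). Otherwise, write $\Phi=\Phi(A,B)$ and consider two cases.

**Case 1: $\Phi\le\beta/8$.** By (C.5), on $\mathcal E$,

$$
U'^\tau\le e^{2\varepsilon}\sum_t\frac{c'\sum_a\pi'_aW_a(t-1)x_{a,t}}{c'+B(t-1)}.
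$$

Average the right side over $N'$, then apply (C.4) and Lemma 7(a). The result is at most $\exp(2\varepsilon+\eta/12-\eta/3+\beta/8)\,U^\tau\le U^\tau$.

**Case 2: $\Phi>\beta/8$.** On $\mathcal E$, parts (c), (a) and (b) of Lemma 7 give, in that order,

$$
\Phi(A',B')\le\Phi(\phi A',\phi B')\le\Phi(e^\varepsilon\phi A',B)\le\Phi(e^{2\varepsilon}\tilde A,B)+\varepsilon.
$$

The last $\varepsilon$ accounts for the different initial values. By (E3), $U'^\tau\mathbf 1_{\mathcal E}/\tau\le\Phi(e^{2\varepsilon}\tilde A,B)+2\varepsilon$.

Put $q_0=e^{2\varepsilon-\eta}$ and $q=e^{\eta/12}q_0$. The initial value of $e^{2\varepsilon}\tilde A$ is always $q_0c$. Since $W_a\ge1$, its conditional mean is at most $q_0c+q(A-c)$. Moreover, $q\le e^{-5\eta/6}$ and $q-q_0\le\eta/12$, so $1-3q+2q_0\ge2\beta/5$. Also $1-e^{-\Phi}\ge\beta/9$. Jensen's inequality, Lemma 7(b),(d) and (E3) now give

$$
\frac1\tau\mathbb E[U'^\tau\mathbf 1_{\mathcal E}\mid\text{first run}]\le\Phi-\frac{2\beta^2}{135}+2\varepsilon\le\Phi-\varepsilon\le\frac{U^\tau}\tau.
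$$

This proves (C.6).

It remains to pay for the complement of $\mathcal E$. Let $X_\pi=\sum_a\pi_a\sum_tx_{a,t}$. Every positive $\pi_a$ is at least $1/m$, so $U'^\tau\le mX_\pi$ always. The complement therefore contributes at most $T^{-16}mX_\pi\le X_\pi/T$.

At infinite temperature, $U^\infty=cX_\pi/(c+B(0))\ge X_\pi/(2n)$. By (C.4), $\mathbb EU'^\infty\le e^{-\eta/4}U^\infty$. So at this temperature the second run loses at least

$$
\frac R{4T}\cdot\frac\beta5\cdot\frac{X_\pi}{2n}\ge\frac{2X_\pi}T.
$$

Summing over temperatures proves part (b). ∎

## D Proof of Lemma 4

### D.1 Parts (a) and (b)

Before rejection, the total size is a $\mathrm{Poisson}(\Theta)$ variable plus a nonnegative variable of mean at most $\kappa^{-3}\Theta+4L|\mathcal T|=O(\kappa^{-3}\Theta)$. By Chebyshev's and Markov's inequalities, step 2 accepts with probability at least $1/2$.

Before rejection, the count of each truthful original dominates a $\mathrm{Poisson}(\Theta/l)$ variable. It falls below $(1-\kappa^{-2})\Theta/l$ with probability at most $e^{-\kappa^6/2}$. An accepted total is at most $(1+\kappa^{-2})\Theta$. A union bound proves (a).

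For (b), both laws are symmetric, so we may assume that $\varphi$ is symmetric. Fix the bundle sizes. Each bundle lands on original $a$ with probability $r_a/k$. The uniform vector can be reached by repeatedly moving two of these probabilities closer together while preserving their sum. It suffices to show that such a move cannot increase $\mathbb E\varphi$.

Condition on which bundles land on the two originals, and on the destinations of all other bundles. Then $\varphi=\psi(\sum_ib_i\sigma_i)$, where $\psi$ is even and convex, the $b_i$ are bundle sizes, and the $\sigma_i$ are independent signs with a common mean $\mu\ge0$. With $Y_i=\sum_{i'\ne i}b_{i'}\sigma_{i'}$,

$$
\frac d{d\mu}\mathbb E\varphi=\frac12\sum_i\mathbb E\big[\psi(Y_i+b_i)-\psi(Y_i-b_i)\big].
$$

Each bracket is an odd nondecreasing function of $Y_i$. Its mean is zero at $\mu=0$ and nonnegative for $\mu\ge0$. This proves (b).

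### D.2 Two tools

We identify signed measures on the nonnegative integers with power series, so products are convolutions. Write $\|f\|=\sum_t|f_t|$ and $|f|_*=\sum_tt|f_t|$. The latter norm also applies to vectors in $\mathbb R^{\mathcal T}$.

**Lemma 9.** *There are vectors $v(t)\in\mathbb R^{\mathcal T}$ for integers $t\ge0$, and a number $\Gamma=O(\kappa^9)$, such that $v(0)=0$ and*

$$
|v_u(t)|\le\kappa,\qquad |v(t+1)-v(t)|_*\le\Gamma,\qquad \Big\|\nu^t-1-\sum_uv_u(t)(\nu^u-1)\Big\|\le\frac{2t}L.
$$

*Proof.* Let $q^*$ be the largest mixture index among $s$ draws from $\nu$, where $1\le s\le L$ and the remaining component has index $0$. Shifting a uniform law on $2^q$ points by one changes it by $2^{1-q}$ in norm. Since $\nu$ has mean at most $2$,

$$
\|\nu^s(\nu-1)\|\le4\,\mathbb E2^{-q^*}\le\frac4L+4\sum_{q\ge0}2^{-q}e^{-s\kappa^{-4}2^{-q-1}}=O(\kappa^4/s).
$$

Splitting $\nu^{t_0}$ into $2\kappa$ factors gives, for $4\kappa\le t_0\le L$,

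$$
\|\nu^{t_0}(\nu-1)^{2\kappa}\|\le\big(O(\kappa^5/t_0)\big)^{2\kappa}.\tag{D.1}
$$

Consider $t\in[2^p,2^{p+1}]$ with $2^p<L$, and write $H=H_p$. If $H=1$, let $v(t)$ be the unit vector at $t$. Here $t=O(\kappa^6)$, so the required bounds hold.

Otherwise, take a cell $[iH,(i+1)H]$ of this interval that contains $t$. Let $v(t)$ consist of the Lagrange interpolation coefficients for the $2\kappa$ nodes $(i-\kappa+1)H,\dots,(i+\kappa)H$. These nodes lie in $\mathcal T\cap[2^{p-1},2^{p+2}]$. At the endpoints of a cell, $v(t)$ is the unit vector at $t$, so adjacent definitions agree.

In units of $H$, each Lagrange denominator is at least $\kappa!(\kappa-1)!$ in absolute value. Any product of distinct numerator factors is at most $\kappa!^2$. So each coefficient is bounded by $\kappa$, and its derivative in $t$ by $2\kappa^2/H$. This gives $|v(t+1)-v(t)|_*=O(\kappa^32^p/H)=O(\kappa^9)$.

For the error bound, use the identity

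$$
z^s-\sum_{i<2\kappa}\binom si(z-1)^i=(z-1)^{2\kappa}\sum_{i=0}^{s-2\kappa}\binom{s-1-i}{2\kappa-1}z^i.
$$

For $0\le s\le2\kappa H$, the coefficients of the last sum add up to $\binom s{2\kappa}\le(eH)^{2\kappa}$. Let $t_0$ be the leftmost node. By (D.1), $\nu^{t_0+s}$ is within $(O(1/\kappa))^{2\kappa}$ of a measure-valued polynomial in $s$ of degree less than $2\kappa$. Interpolation reproduces that polynomial, and the coefficients sum to one. So the error is at most $(1+2\kappa^2)(O(1/\kappa))^{2\kappa}\le1/L$.

Finally, put $v(t)=v(L)$ for $t>L$. The error is then $\|\nu^t-\nu^L\|\le2$. ∎

**Lemma 10.** *Let $F_1,\dots,F_l$ be distributions with average $\bar F$, and put $\chi=\frac1l\sum_a\chi^2(F_a\|\bar F)$. Draw one independent sample from each and permute the samples uniformly. The resulting law is within $O(\chi)$ of $\bar F^{\otimes l}$ in total variation.*

*Proof.* Let $y(x)=(F_a(x)/\bar F(x)-1)_{a\le l}$. Its coordinates sum to zero. Under $\bar F$ it has mean zero, and $\mathbb E\|y\|_2^2=l\chi$.

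The likelihood ratio is $\mathbb E_\sigma\prod_i(1+y_{\sigma(i)}(X_i))$, where $\sigma$ is a uniform permutation. Expand the product over subsets of $\{1,\dots,l\}$. Terms for different subsets are orthogonal under $\bar F^{\otimes l}$, and the singleton terms vanish.

A subset of size $j$ contributes a symmetric $j$-linear form evaluated at the corresponding vectors $y(X_i)$. On the diagonal, this form equals $e_j(y)/\binom lj$, where $e_j$ is the elementary symmetric polynomial. For a real vector $y$ with zero sum and complex $z$,

$$
\Big|\prod_a(1+zy_a)\Big|^2\le e^{|z|^2\|y\|_2^2}.
$$

Cauchy's estimate gives $|e_j(y)|\le(e\|y\|_2^2/j)^{j/2}$. By the polarization inequality, the norm of the form on the zero-sum subspace is at most $j^j/j!\le e^j$ times its diagonal norm. The $\chi^2$-divergence is therefore at most

$$
\sum_{j=2}^l\binom lj^{-1}\Big(\frac{e^3l\chi}j\Big)^j\le\sum_{j\ge2}(e^3\chi)^j.
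$$

Taking a square root proves the claim when $e^3\chi\le1/2$. Otherwise the claim is trivial. ∎

### D.3 Part (c)

Put $\Delta=(k-l)/l$. We may assume $\Delta\le\kappa^{-26}$. Acceptance is determined by the count vector, and it has the same probability, at least $1/2$, under both strategies. Conditioning on it at most doubles the distance, so we ignore rejection.

For $\xi\in\mathbb R^{\mathcal T}$, let $\Psi_\xi(z)=\sum_u\xi_u(z^u-1)$. For a series $f$, let $\Pi f=\sum_tf_tv(t)$. Lemma 9 gives

$$
|\Pi f|_*\le\Gamma|f|_*,\qquad |\Pi((z^u-1)f)|_*\le\Gamma u\|f\|,\tag{D.2}
$$

$$
\|f(\nu)-\Psi_{\Pi f}(\nu)\|\le2|f|_*/L\quad\text{whenever }f(1)=0.\tag{D.3}
$$

Fix $\xi$ in the box from which it is drawn, and note that $|\xi|_*\le2\Theta$. By Poisson splitting, the truthful counts are independent with common law $\exp(\Psi_\xi(\nu)/l)$. Under multiplicities $(r_a)$, they are independent with laws $F_a=F_0E_a(\nu)$, where

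$$
F_0=\exp(\Psi_\xi(\nu)/k),\qquad E_a=\exp(s_a\Psi_\xi),\qquad s_a=(r_a-1)/k.
$$

Each $E_a$ is a probability series with $|E_a|_*\le2\Theta s_a$. Also $\sum_as_a\le\Delta$.

**Step 1: the permuted counts are nearly independent.** Let $v^a=\Pi E_a$. By (D.3), the signed measure $F_0(1+\Psi_{v^a}(\nu))$ is within $4\kappa^{10}s_a$ of $F_a$.

Realize $F_0$ as the total size $X$ of independent numbers $n_u\sim\mathrm{Poisson}(\xi_u/k)$ of bundles of each type. The Poisson identity $\mathbb E[n_ug(n_u)]=(\xi_u/k)\mathbb Eg(n_u+1)$ shows that the signed measure has density $1+\psi_a$ with respect to $F_0$, where

$$
\psi_a=\mathbb E\Big[\sum_uv^a_u\Big(\frac{kn_u}{\xi_u}-1\Big)\,\Big|\,X\Big].
$$

Since $|v^a_u|\le\kappa$ and $\xi_u\ge L/u$,

$$
\mathbb E\psi_a^2\le\sum_u\frac{k(v_u^a)^2}{\xi_u}\le\frac{\kappa k}L|v^a|_*=O(\kappa^{20})(r_a-1).
$$

Let $\tilde F_a$ be the normalized positive part of the signed measure. Then $\|\tilde F_a-F_a\|\le8\kappa^{10}s_a$ and $\chi^2(\tilde F_a\|F_0)\le\mathbb E\psi_a^2$.

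At least half of the originals have $r_a=1$, and for them $\tilde F_a=F_0$. So the average of the $\tilde F_a$ is at least $F_0/2$. An average minimizes squared deviations, so the quantity $\chi$ for this family satisfies

$$
\chi\le\frac2l\sum_a\chi^2(\tilde F_a\|F_0)=O(\kappa^{20}\Delta).
$$

Apply Lemma 10, and then replace each $\tilde F_a$ by $F_a$ at a total cost of $O(\kappa^{10}\Delta)$. Given $\xi$, the permuted counts are within $O(\kappa^{20}\Delta)$ of $\bar F^{\otimes l}$, where $\bar F=\frac1l\sum_aF_a$.

**Step 2: $\bar F$ is nearly a truthful law with other intensities.** Put $Q=\frac1l\sum_a(E_a-1)$ and $f=\log(1+Q)$. The logarithm converges because $\|Q\|\le2\Delta\le1/2$. We have $f(1)=0$ and $\bar F=F_0e^{f(\nu)}$. The inequality $|Q^j|_*\le j|Q|_*\|Q\|^{j-1}$ gives $|f|_*\le2|Q|_*\le4\Theta\Delta/l$.

Define

$$
\xi'=\frac lk\,\xi+l\,\Pi f.
$$

Then $\exp(\Psi_{\xi'}(\nu)/l)=\bar F\exp(\Psi_{\Pi f}(\nu)-f(\nu))$. By (D.3), this is within $O(\kappa^{10}\Delta/l)$ of $\bar F$. So whenever $\xi'$ lies in the box, the replicated law given $\xi$ is within $O(\kappa^{20}\Delta)$ of the truthful law given $\xi'$.

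**Step 3: $\xi'$ is nearly uniform on the box.** By (D.2), $|\xi'-\xi|_*=O(\kappa^{19}L\Delta)$. So each coordinate moves by a fraction $O(\kappa^{19}\Delta)$ of its range. There are $O(\kappa^7)$ coordinates, so $\xi'$ leaves the box with probability $O(\kappa^{26}\Delta)$.

Moreover,

$$
l\,\frac{\partial f}{\partial\xi_u}=(z^u-1)(1+Q)^{-1}\sum_as_aE_a.
$$

By (D.2), the smooth map $\xi\mapsto\xi'-\xi$ has derivative of operator norm $O(\kappa^9\Delta)$ with respect to $|\cdot|_*$. Hence $\xi\mapsto\xi'$ is injective on the box, and its Jacobian is at least $(1-O(\kappa^9\Delta))^{|\mathcal T|}$. The density of $\xi'$ is therefore at most $1+O(\kappa^{16}\Delta)$ divided by the volume of the box.

It follows that the laws of $\xi'$ and $\xi$ are within $O(\kappa^{26}\Delta)$ in total variation. Averaging the conclusion of Step 2 over $\xi$ proves (c). ∎

## E Proofs of Theorem 5 and Corollary 6

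**Regret.** Apply Lemma 4(a) to the entries of a list of length at most $L$. Every entry receives a slot with probability at least $1-e^{-\kappa}$. By Theorem 2(a), the expected shortfall is at most $R\kappa^2+1$. Since $J=4\kappa^{28}$ and $K=O(nL\kappa^{10})$, this is $O(\kappa^{78}\sqrt{nLT})$.

**Replication-proofness.** Fix the table and the rivals' levels and slots. Consider an agent with $l$ originals and randomly permuted multiplicities with sum $k>l$.

Suppose first that $k>L$. The deviation gives level $J$ and one slot on a uniformly random original. If $l>L$, the truthful list gives the same. If $l\le L$, draw the truthful counts $N$ and put the deviation's slot on $a$ with probability $\pi_a$. This original is marginally uniform, and $\mathbb E[\pi'\mid N]=\pi$. The truthful level is below $J$, so Theorem 2(b) applies.

Now suppose that $k\le L$. Put $X=\frac1l\sum_{a,t}x_{a,t}$ and $\Delta=\min\{1,(k-l)/l\}$. Let $\bar U(j,N)\in[0,lX]$ be the average of $U(j,\cdot)$ over permutations of $N$. Define the value of one level by

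$$
\nabla_j(N)=\bar U(j-1,N)-\bar U(j,N).
$$

We use Theorem 2(b) three times. First, taking $N'=N$ gives

$$
\nabla_j(N)\ge X/T.\tag{E.1}
$$

Second, a uniformly permuted count vector has mean proportions $1/l$, and $\beta D/12=1/(96\kappa)\ge3/\kappa^2$. Hence

$$
\bar U(j+D,N')\le\bar U(j,N)\quad\text{for every $N'$ and every balanced $N$}.\tag{E.2}
$$

Third, let $P_-=(P-P')_+$ and $P_+=(P'-P)_+$. These symmetric measures have the same mass $\zeta=O(\kappa^{26}\Delta)$, by Lemma 4(c). By Lemma 4(b), every convex function of $\pi$ has at least as large an integral under $P_+$ as under $P_-$. Strassen's theorem (1965) states that two measures of equal mass with this property admit a coupling with $\mathbb E[\pi'\mid\pi]=\pi$. Drawing the count vectors conditionally on their proportions gives a coupling with $\mathbb E[\pi'\mid N]=\pi$. So $\int\bar U(j,\cdot)\,dP_+\le\int\bar U(j-1,\cdot)\,dP_-$, or equivalently

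$$
\int\bar U(j,\cdot)\,dP'\le\int\bar U(j,\cdot)\,dP+\int\nabla_j\,dP_-.\tag{E.3}
$$

We now change the level and the counts in turn. Let $Y=D(2\kappa+\ln k+Z)$, and let $f$ be its density. The function $\ln f$ is $1/D$-Lipschitz. Define

$$
\Sigma=\sum_{j=2}^{J-1}f(j)\int\nabla_j\,dP.
$$

By (E.1), $\Sigma\ge X/(4T)$.

*Loss from the level.* Keep the count law $P$, and change the level law from that of $l$ to that of $k$. For $2\le j\le J-1$, the probability of a level of at least $j$ rises by

$$
\Pr[j\le Y<j+D\ln(k/l)]\ge D\Delta f(j)/4.
$$

So the payoff falls by at least $D\Delta\Sigma/4$.

*Gain from the counts.* Let $\mu$ be the level law for $k$. By (E.3), changing $P$ to $P'$ gains at most $\int\sum_j\mu(j)\nabla_j\,dP_-$.

Split the levels into blocks $(iD,(i+1)D]$ for $0\le i<4\kappa$. The first two and last two blocks have total $\mu$-mass at most $e^{-\kappa}$. For any other block and any balanced $N$ and $\hat N$, two applications of (E.2) give

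$$
\sum_{iD<j\le(i+1)D}\nabla_j(\hat N)\le\bar U((i-1)D,N)-\bar U((i+2)D,N)=\sum_{(i-1)D<j\le(i+2)D}\nabla_j(N).
$$

On these blocks $\mu(j)\le2f(j)$, and $f$ varies by a factor of at most $e^2$ across two adjacent blocks. Summing over blocks yields

$$
\sum_j\mu(j)\nabla_j(\hat N)\le6e^2\sum_{j=2}^{J-1}f(j)\nabla_j(N)+e^{-\kappa}lX.
$$

Average over balanced $N$ under $P$, which have probability at least $1/2$. Then integrate $\hat N$ against $P_-$. Since $P_-\le P$, the unbalanced vectors have $P_-$-mass at most $e^{-\kappa}$. The gain is therefore at most $12e^2\zeta\Sigma+2e^{-\kappa}lX$.

*Net effect.* Since $D=\kappa^{27}$ and $T$ is large, $12e^2\zeta\le D\Delta/8$. Also $l\le T$ and $\Delta\ge1/T$. The total change in payoff is at most

$$
-\frac{D\Delta\Sigma}8+2e^{-\kappa}lX\le-\frac X{32T^2}+\frac{2X}{T^{19}}\le0.
$$

This proves Theorem 5. ∎

**Proof of Corollary 6.** Setting all rewards after a given round to zero preserves exchangeability. So both guarantees of Theorem 5 hold for every prefix of the horizon. Restarting independently at predetermined times preserves replication-proofness, because payoffs add over the blocks.

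For (a), use blocks of lengths $2,4,8,\dots$.

For (b), use blocks of length $H$. In a block with variation $v'$, the total mean of the best fixed arm is within $2Hv'$ of the sum of the per-round maxima. The total shortfall is thus at most $\lceil T/H\rceil\,\tilde O(\sqrt{nLH})+2Hv$. Take $H=\min\{T,\lceil(nL)^{1/3}(T/v)^{2/3}\rceil\}$. ∎
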